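# Shallow Logmoid Networks with Unrestricted Weights: Metric Entropy and the Optimal Approximation Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the optimal approximation exponent of networks with one hidden layer of learnable Logmoid units $t\ln(1+\alpha\,\mathrm{sigmoid}(\beta t))$. The weights are arbitrary real numbers, and each of the $n$ neurons may have its own $\alpha>-1$ and $\beta\in\mathbb R$. We prove that those networks whose $L^1$ norm on $[0,1]^d$ is at most one have $\varepsilon$-entropy $O(nd\ln(2nd/\varepsilon))$ for convergence in measure. Consequently, for fixed $d$ and $r$, their worst-case $L^p$ error on the unit ball of $C^r$ lies between $c(n\ln n)^{-r/d}$ and $Cn^{-r/d}$. On a unit ball of analytic functions it is $\exp(-\Theta(n^{1/d}))$. The fixed unit $\alpha=\beta=1$ attains both upper bounds. The results also hold for softplus.

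## 1 INTRODUCTION

A trainable activation lets a network choose its own nonlinearity, and it is natural to ask how much approximation power this adds. The Logmoid Activation Unit (LAU) of Anonymous (n.d.) is

$$f(t;\alpha,\beta)=t\ln\bigl(1+\alpha\sigma(\beta t)\bigr),\qquad \sigma(t)=\frac1{1+e^{-t}}. \tag{1}$$

That paper gives upper error estimates for univariate operators built from Logmoid-1, the case $\alpha=\beta=1$. It also reports experiments in which trained units outperform fixed ones. This raises a question: can the logarithm, or the freedom to learn $\alpha$ and $\beta$, improve the order of approximation?

An answer requires a lower bound for all weights. Bounding the weights would exclude standard constructions, which approximate polynomials by difference quotients with very large coefficients. For the sigmoid, unrestricted weights are handled by a substitution that makes the network rational in its parameters on a grid. The logarithm in (1) defeats this substitution. To our knowledge, the available lower bounds for $n$ Logmoid or softplus neurons and smoothness $r$ have been of order $n^{-4r/d}$ and, for $d\ge2$, $n^{-r/(d-1)}$. The known upper bound is $n^{-r/d}$.

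We close this gap in the exponent. All results concern one hidden layer.

1. We bound the cancellation in a sum of $n$ sigmoids using polynomially many derivatives at one point, without bounds on the weights (Theorem 1).
2. We show that a Logmoid network of $L^1$ norm at most one is specified to accuracy $\varepsilon$ in measure by $O(\ln(2nd/\varepsilon))$ bits per parameter, however large its weights are (Theorem 2).
3. We show that learnable and fixed Logmoid units have the same worst-case approximation exponent on Hölder classes. On an analytic class they need the same number of neurons up to a constant factor (Theorem 3).

Section 2 reviews earlier bounds, and Section 3 reduces the Logmoid family to a single function. Section 4 states the cancellation and entropy theorems. Section 5 derives the approximation rates, and Section 6 concludes. The appendices contain the remaining proofs.

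## 2 RELATED WORKS

**Upper bounds**– For a smooth nonpolynomial activation, every polynomial of degree at most $k$ in $d$ variables is a locally uniform limit of networks with $(k+1)^d$ neurons (Mhaskar, 1996; Pinkus, 1999; Goebbels, 2020, Section 2). This gives the rate $n^{-r/d}$.

**Unrestricted weights**– Maiorov & Meir (2000) proved the lower bound $(n\ln n)^{-r/d}$ for the sigmoid and for piecewise polynomials. The sigmoid case uses the substitution $w\mapsto e^w$, as in Bartlett & Williamson (1996) and, recently, Li et al. (2026). It also applies to Swish and Mish, which are rational in $t$ and $e^t$. For arbitrary ridge functions and $d\ge2$, Maiorov (1999) obtained $n^{-r/(d-1)}$ on $L^2$ Sobolev classes. For Pfaffian activations, which include (1), the VC bound of Karpinski & Macintyre (1997) yields $n^{-4r/d}$ in the uniform norm (Yarotsky & Zhevnerchuk, 2020).

**Restricted weights and learnable activations**– The lower bounds of Gühring & Raslan (2021) assume encodable weights. Wang et al. (2026) prove strict inclusions between certain fixed and learnable activation classes at equal width. Such inclusions do not determine rates.

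**Methods**– We borrow the isolation of terms from Turán's power sum method (Turán, 1984), and the passage from finitely many points to an interval from Friedland & Yomdin (2013). We also use an uncertainty argument like that of Donoho & Stark (1989) and the sampling argument of Dudley (1978).

## 3 THE LOGMOID FAMILY AND THE DILOGARITHM

Let $\mathcal L_n$ consist of the functions on $[0,1]^d$ of the form

$$F(x)=\sum_{j=1}^n c_j\phi_j(w_j\cdot x+b_j),\qquad c_j,b_j\in\mathbb R,\quad w_j\in\mathbb R^d. \tag{2}$$

Each $\phi_j$ is either softplus, $\ln(1+e^t)$, or a unit $f(\cdot\,;\alpha_j,\beta_j)$ with $\alpha_j>-1$ and $\beta_j\in\mathbb R$. Let $\mathcal L_n^1\subset\mathcal L_n$ be the networks that use only Logmoid-1.

Define the dilogarithmic unit $\Phi(t)=\int_{-\infty}^t\ln(1+e^u)\,du$. It is holomorphic for $|\operatorname{Im}t|<\pi$ and satisfies

$$\Phi''=\sigma,\qquad \Phi(t)+\Phi(-t)=\frac{t^2}2+\frac{\pi^2}6,\qquad \Phi(t)=\sum_{k\ge1}\frac{(-1)^{k-1}e^{kt}}{k^2}\quad(t\le0). \tag{3}$$

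Softplus is $\Phi'$, and

$$f(t;\alpha,\beta)=\frac{\partial}{\partial\beta}\Bigl[\Phi\bigl(\beta t+\ln(1+\alpha)\bigr)-\Phi(\beta t)\Bigr].$$

Difference quotients therefore show that every member of $\mathcal L_n$ is a uniform limit of networks with $4n$ neurons and activation $\Phi$. The second derivative of such a network along a line is a sum of sigmoids.

## 4 COMPLEXITY OF SHALLOW LOGMOID NETWORKS

**Cancellation**– Let $P_0$ be a sufficiently large absolute constant, and fix integers

$$P\ge P_0n^{100},\qquad M=P^{10^6}. \tag{4}$$

Consider $G(t)=\sum_{j=1}^n c_j\sigma(a_jt+\ell_j)$ with real $c_j$, $a_j>0$ and real $\ell_j\ne0$. Put $\theta_j=(\ln a_j,\ell_j)$. Join two indices when $\|\theta_j-\theta_{j'}\|_\infty\le M^{-10}$, and call the connected components *clusters*. In each cluster $Q$ choose a representative, with parameters $a_Q,\ell_Q,\theta_Q$, and set

$$m_Q=\max_{0\le i,k<n}\Bigl|\sum_{j\in Q}c_j\bigl(\ln(a_j/a_Q)\bigr)^i(\ell_j-\ell_Q)^k\Bigr|.$$

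The coefficients $c_j$ cannot be bounded in terms of $G$, but these moments can.

**Theorem 1** There is an integer $s\in[M,2M]$ such that every cluster satisfies

$$m_Q\,a_Q^s\,e^{-M|\ell_Q|}\le e^{M^2}|G^{(s)}(0)|.$$

The proof is in Appendix B and uses the lemmas of Appendix A. The theorem lets us replace $\Phi$ by truncations of polynomial degree, even when the output weights are arbitrarily large.

**Metric entropy**– Write $\|F\|_0=\int_{[0,1]^d}\min(1,|F|)$. This quantity is subadditive, is at most $\|F\|_1$, and metrizes convergence in measure.

**Theorem 2** There is an absolute constant $C$ with the following property. Let $n,d\ge1$ and $0<\varepsilon<1$. Any family in $\mathcal L_n$ whose members satisfy $\|F\|_1\le1$, and whose distinct members satisfy $\|F_1-F_2\|_0>\varepsilon$, has at most

$$(2nd/\varepsilon)^{Cnd}$$

members.

The proof is in Appendix C.

## 5 LEARNABLE VERSUS FIXED LOGMOID UNITS

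For $r>0$, let $\mathcal H^r$ be the unit ball of the Hölder space $C^r([0,1]^d)$. Let $\mathcal A$ be the real functions on the cube that extend holomorphically to $\{z:\max_i|z_i|<2\}$ with modulus at most one. Put

$$\mathcal E_p(\mathcal F,\mathcal N)=\sup_{g\in\mathcal F}\inf_{F\in\mathcal N}\|g-F\|_p .$$

**Theorem 3** For $d\ge1$ and $r>0$ there are $c,C>0$, depending only on $d$ and $r$, such that for all $n\ge2$ and $1\le p\le\infty$,

$$c(n\ln n)^{-r/d}\le\mathcal E_p(\mathcal H^r,\mathcal L_n)\le\mathcal E_p(\mathcal H^r,\mathcal L_n^1)\le Cn^{-r/d},$$

$$e^{-Cn^{1/d}}\le\mathcal E_p(\mathcal A,\mathcal L_n)\le\mathcal E_p(\mathcal A,\mathcal L_n^1)\le Ce^{-cn^{1/d}}.$$

The same holds with softplus networks in place of $\mathcal L_n^1$.

*Proof.* The upper bounds are known. They follow from the polynomial approximation quoted in Section 2, using Jackson's theorem for $\mathcal H^r$ and Taylor truncation for $\mathcal A$.

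For the lower bounds it suffices to take $p=1$. Suppose that $\mathcal F$ contains $L\ge2$ functions of modulus at most $1/2$ at mutual $L^1$ distances at least $4\varepsilon$. Their distances in $\|\cdot\|_0$ are the same. If $\mathcal E_1(\mathcal F,\mathcal L_n)<\varepsilon$, their approximants satisfy the hypotheses of Theorem 2, so

$$\ln L\le Cnd\ln(2nd/\varepsilon). \tag{5}$$

For $\mathcal H^r$, divide the cube into $k^d$ cells and place a smooth bump of height $\pm ck^{-r}$ in each. The Varshamov–Gilbert bound gives a family with $\ln L\ge ck^d$ and $\varepsilon=c'k^{-r}$. Inequality (5) fails for $k=\lceil C'(n\ln n)^{1/d}\rceil$ with $C'$ large.

For $\mathcal A$, take the $k^d$-dimensional space of polynomials of degree less than $k$ in each variable. Expansion in Legendre polynomials bounds their modulus on the polydisc by $e^{C_1k}$ times their $L^1$ norm. So the $L^1$ ball of radius $R=e^{-C_1k}/2$ in this space lies in $\mathcal A$, and its members have modulus at most $1/2$. By volume comparison it contains at least $\exp(k^{d+1})$ points at mutual distances at least $Re^{-k}$. Now (5) gives $k^{d+1}\le Cn(k+\ln n)$, which fails for $k=\lceil C'n^{1/d}\rceil$ with $C'$ large. ∎

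## 6 CONCLUSIONS

With one hidden layer, learning a separate Logmoid unit for every neuron leaves the worst-case exponent $r/d$ unchanged, even with unrestricted weights. A logarithmic gap remains on Hölder classes, as in the known bounds for the sigmoid, and our constants are very large. The results do not exclude benefits in constants, in training, or in deeper networks.

## APPENDIX A: AUXILIARY LEMMAS

Throughout the appendices, $P,M$ satisfy (4) and $K=P^{150}$. All constants are absolute. We take $P_0$ large enough that each factor $M^{O(n^2)}$ below is at most $e^{P/10}$. Distances use the maximum norm, and $s!$ means $\Gamma(s+1)$.

We use three standard facts.

- A nonzero real exponential sum with $L$ terms has at most $L-1$ real zeros.
- For large $x$ and $x^{0.7}\le y\le x$, the interval $[x,x+y]$ contains at least $cy/\ln x$ primes (Ingham, 1937).
- On an interval of length $\rho$, Taylor's theorem and Markov's inequality give, for $m\ge2$,

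$$\|h'\|_\infty\le\frac{2m^2}{\rho}\Bigl(\|h\|_\infty+\frac{\rho^m}{m!}\|h^{(m)}\|_\infty\Bigr). \tag{6}$$

**Lemma 1** Take at most $n$ points $z_j$, with one or two real or complex coordinates, within $M^{-7}$ of a point $z_*$. Give them weights $c_j$, and put $m=\max_{0\le\gamma_i<n}|\sum_jc_j(z_j-z_*)^\gamma|$.

(a) For real points and smooth $h$, we have $|\sum_jc_jh(z_j)|\le C^nm\max_{0\le\gamma_i<n}\|\partial^\gamma h\|_\infty$.

(b) If $h$ is holomorphic and bounded by $H$ on the polydisc of radius $M^{-6}$ about $z_*$, then $|\sum_jc_jh(z_j)|\le M^{O(n)}mH$.

(c) Suppose that all coordinates of $z_*$ equal one. Add weighted points at distance at least $M^{-30}$ from the original ones, to a total of at most $L$ points. Then

$$m\le M^{O(nL)}\max_{0\le\gamma_i\le2nL}\Bigl|\sum_{\text{all }j}c_jz_j^\gamma\Bigr|.$$

*Proof.* Replace $h$ by its tensor-product Newton interpolant at the coordinates of the points. Its divided differences are bounded by derivatives of $h$. Each Newton basis polynomial, expanded about $z_*$, has absolute coefficient sum at most $4^n$. This gives (a), and Cauchy's estimates give (b).

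For (c), choose for each added point $z_i$ and original point $z_j$ an affine function $p_{ij}$ with $p_{ij}(z_i)=0$, $p_{ij}(z_j)=1$ and coefficients $O(M^{30})$. The polynomial $1-\prod_j(1-\prod_ip_{ij})$ equals one at the original points and zero at the others. Multiply it by $(z-z_*)^\gamma$ and expand. ∎

Whenever we estimate a cluster's contribution through its representative, we use (b). In the series below, a complex change of size $M^{-6}$ in $(\ln a,\ell)$ changes each term by a bounded factor. The only exception is a factor $e^{kM^{-6}}$ in the $k$-th term of an exponential series, and geometric decay absorbs it.

Here is a consequence of (b) and (c). Let $J$ be a union of clusters containing $Q$, let $v\in\mathbb R^2$ satisfy $\|v\|_\infty\le M^2$, and fix a sign. Then

$$m_Q\le M^{O(n^2)}\max_{0\le i,k\le2n^2}\Bigl|\sum_{j\in J}c_je^{\langle v+(i,\,\pm k/M),\ \theta_j-\theta_Q\rangle}\Bigr|. \tag{7}$$

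To see this, apply (c) to the points $(a_j/a_Q,e^{\pm(\ell_j-\ell_Q)/M})$ with weights $c_je^{\langle v,\theta_j-\theta_Q\rangle}$. Then apply (b), in these coordinates, to $(\theta-\theta_Q)^\gamma e^{-\langle v,\theta-\theta_Q\rangle}$.

The next lemma concerns pulses placed along arithmetic progressions. It recovers their amplitudes from their sum, even when the sum is unknown near some sparser progressions.

**Lemma 2** Let $I\subset(0,\infty)$ be a compact interval with $\max I\ge(1+1/P)\min I$. Let $\mathcal K\ne\emptyset$ and $\mathcal K'$ be sets of at most $n$ positive numbers. Write $\kappa_-=\min\mathcal K$ and $\kappa_+=\max\mathcal K$, and assume

$$\kappa_+\le\sqrt M\kappa_-,\qquad I\subset[P^{61}\kappa_+,M\kappa_-],\qquad\mathcal K'\subset[(1+1/P)\kappa_+,\infty).$$

Let $0<w\le P^{-20}\kappa_-$ and $0<w'\le P^{-20}\min(\mathcal K'\cup I)$. Let $A(b,y)$ be a bounded function on $(0,\infty)\times I$ that vanishes for $b\notin[\kappa_-/2,2\kappa_+]$ and satisfies:

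(i) $|A(b,y)|\le\delta$ if $|y\kappa/b-y|>w$ for every $\kappa\in\mathcal K$;

(ii) $|A(b,y')-A(b,y)|\le P^{-3}\sup_I|A(b,\cdot)|+\delta$ if $|y'/y-1|\le P^{-18}$.

Put $S(y)=\sum_{k\ge1}A(y/k,y)$. Let $I'$ be the points of $I$ at distance greater than $w'$ from every $\kappa'\mathbb Z$ with $\kappa'\in\mathcal K'$. Then

$$\sup|A|+\sup_I|S|\le M^{0.13}\sup_{I'}|S|+M^2\delta .$$

*Proof.* Let $X=\sup(\kappa_-/b)^{1/4}|A(b,y)|$. Choose $(b,y)$ with $|A(b,y)|\ge H/2$, where $H=X(b/\kappa_-)^{1/4}$. Then $|A(b/m,\cdot)|\le Hm^{-1/4}$ for all $m\ge1$. We claim that

$$H\le CP\bigl(\sup\nolimits_{I'}|S|+M\delta\bigr). \tag{8}$$

We may assume $H>2\delta$. Then (i) gives $b\le(1+P^{-2})\kappa_+$.

Fix an integer $1\le q\le P$ and put $k_0=qy/b$, so that $P^{60}\le k_0\le2PM$. By Ingham's theorem, at least $P^{-19}k_0$ primes $k$ satisfy $kb/q\in I$ and $|k/k_0-1|\le P^{-18}$. Discard such a prime if, for some integer $k'$, either

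- $|kb/q-k'\kappa|\le w$ with $\kappa\in\mathcal K$ and $k\nmid k'$, or
- $|kb/q-k'\kappa|\le w'$ with $\kappa\in\mathcal K'$.

In the second case $0<k'<k$, because $w'\le P^{-20}\min I$ and $\kappa\ge(1+1/(2P))b$. So in both cases $k'/k$ is a reduced fraction within $2P^{-20}/k_0$ of $b/(q\kappa)$. Fractions belonging to different primes are at least $1/(4k_0^2)$ apart. Hence at most $2n(1+16P^{-20}k_0)$ primes are discarded, and some prime $k$ remains. The point $y_q=kb/q$ lies in $I'$, and (i) gives

$$S(y_q)=\sum_{q'\ge1}A\bigl(b/(qq'),y_q\bigr)+O(M\delta).$$

Multiply by the Möbius function of $q$ and sum over $q\le P$. In the terms with $qq'\le P$, replace $y_q$ by $y$. By (ii), this costs at most $H/P+P^2\delta$. By Möbius inversion, these terms then sum to $A(b,y)$.

A term with $m=qq'>P$ exceeds $\delta$ in modulus only if $|m-b/\kappa|<1/2$ for some $\kappa\in\mathcal K$. There are at most $n$ such $m$, and each has at most $Cm^{1/8}$ divisors. These terms contribute at most $CnP^{-1/8}H\le H/8$, and the rest contribute $O(PM\delta)$. This proves (8).

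Finally, $\sup|A|\le4M^{1/8}H$, and each $S(y)$ has at most $n$ terms of modulus greater than $\delta$. ∎

## APPENDIX B: PROOF OF THEOREM 1

Put $B(t)=1/(e^t-1)$, so that $\sigma(t)=1-B(t)+2B(2t)$. We first treat sums of $B$, with clusters and moments defined as in Section 4.

**Proposition** If $G(t)=\sum_{j\le n}c_jB(a_jt+\ell_j)$ with $a_j>0$ and $\ell_j\ne0$, then some integer $s\in[M,2M]$ satisfies $m_Qa_Q^se^{-M|\ell_Q|}\le M^{3M}|G^{(s)}(0)|$ for all clusters $Q$.

### B.1 Three types of clusters

Clusters with $m_Q=0$ contribute nothing and may be removed. We assume that some cluster remains. For $s\ge1$, the coefficient $f_s=(-1)^sG^{(s)}(0)/s!$ has a pole expansion and an exponential expansion, which agree neuron by neuron:

$$f_s=\sum_jc_ja_j^s\sum_{k\in\mathbb Z}(\ell_j+2\pi\mathrm ik)^{-s-1}=\sum_jc_j(\operatorname{sgn}\ell_j)^{s+1}\frac{a_j^s}{s!}\sum_{k\ge1}k^se^{-k|\ell_j|}. \tag{9}$$

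Put $\Delta=MP^{-1/4}$. Choose an interval $W_1\subset[M,2M]$ of length $\Delta$ at distance at least $\Delta$ from every $K|\ell_j|$. Choose $T\in[P^{70}\sqrt M,2P^{70}\sqrt M]$ at distance at least $T/P$ from every $|\ell_j|$. Both exist by the pigeonhole principle.

Call a neuron *inner* if $|\ell_j|<T$, *outer* if $K|\ell_j|>\max W_1$, and *middle* otherwise. All neurons of a cluster have the same type. Define the *size* of a cluster by

$$N_Q(s)=\begin{cases}m_Qa_Q^s|\ell_Q+2\pi\mathrm iK|^{-s},&Q\text{ inner},\\ m_Q(a_Q/|\ell_Q|)^s,&Q\text{ middle},\\ m_Q(Ka_Q)^se^{-K|\ell_Q|}/s!,&Q\text{ outer},\end{cases}$$

and put $N=\max_QN_Q$. In each case $N_Q(s)\ge(2M)^{-2M}m_Qa_Q^se^{-M|\ell_Q|}$ on $W_1$. It therefore suffices to derive a contradiction from

$$|f_s|\le e^{-P}N(s)\quad\text{for every integer }s\in W_1. \tag{10}$$

Rescaling $t$, or multiplying $G$ by a nonzero constant, preserves (10) and the clusters.

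Let $D_s$ be the sum of the pole terms with $|k|<K$ over the inner neurons. Let $E_s$ be the sum of the exponential terms with $k<K$ over the outer neurons. By Lemma 1(b), the remaining terms of each cluster contribute at most $M^{O(n)}N_Q(s)$. For outer clusters this uses that consecutive remaining terms have ratio at most $e^{-\Delta/K}$. Thus

$$|D_s+E_s|\le M^{O(n)}N(s)\qquad(s\in W_1\cap\mathbb Z). \tag{11}$$

Two functions $\ln N_Q$ either coincide or meet at most twice. So there are an interval $W_2\subset W_1$ of length $3MP^{-1/2}$ and a cluster $Q_*$ with $N=N_{Q_*}$ on $W_2$. Write $a_*,\ell_*,m_*$ for its data. We will exclude each of the three types for $Q_*$.

### B.2 Separating poles from exponentials

Both $D_s$ and $s!E_s$ are power sums $\sum\gamma_zz^s$. Their nodes are respectively

$$z=\frac{a_j}{\ell_j+2\pi\mathrm ik}\qquad\text{and}\qquad z=(\operatorname{sgn}\ell_j)ka_j .$$

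Within each sum, join two nodes if $|z-z'|\le M^{-20}\max(|z|,|z'|)$, and call the components *groups*. Two nodes of one neuron have relative distance at least $1/M$, so each group has at most $n$ nodes.

For a group $Z$, choose a node $z_Z$ and put $m_Z=\max_{0\le i<n}|\sum_{z\in Z}\gamma_z(z/z_Z-1)^i|$. Define its size $N_Z(s)$ as $m_Z|z_Z|^s$ in $D$, and as $m_Z|z_Z|^s/s!$ in $E$. The group contributes at most $M^{O(n)}N_Z(s)$.

Conversely, every block of $4n^2K+1$ consecutive integers in $W_1$ contains an $s$ with

$$N_Z(s)\le e^{PK/10}|D_s|,\qquad\text{or respectively}\qquad N_Z(s)\le e^{PK/10}|E_s|. \tag{12}$$

Indeed, if the block starts at $s_0$, apply Lemma 1(c) to the points $z/z_Z$ with weights $\gamma_z(z/z_Z)^{s_0}$. Then remove the factor $(z/z_Z)^{s_0}$ by Lemma 1(b).

Call an integer $s\in W_2$ *good* if

$$N_Z(s)\le e^{PK}N(s)\quad\text{for every group }Z. \tag{13}$$

**Claim.** Every subinterval of $W_2$ of length $K^2\sqrt M$ contains a good integer.

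Let $N_D$ and $N_E$ be the largest group sizes in the two sums. If either vanishes identically, the claim follows from (11) and (12). Otherwise, split $W_2$ into $O(nK)$ intervals on which both maxima are attained by fixed groups.

On each of these, $\ln(N_D/N_E)$ is an affine function plus $\ln s!$, so its second derivative is at least $1/(3M)$. Its modulus is therefore at most $PK/2$ only on at most two intervals, of total length $O(\sqrt{MPK})$. After all these intervals are removed, the given subinterval still contains a block on which the maximizing groups are fixed and one maximum exceeds the other by a factor $e^{PK/2}$.

Apply (12) to the larger one. At some $s$ in the block,

$$|D_s+E_s|\ge\tfrac12e^{-PK/10}\max\bigl(N_D(s),N_E(s)\bigr).$$

Together with (11), this proves the claim.

### B.3 The dominant cluster is not inner

Suppose that it is inner. Rescale so that $a_*=1$, and fix a good $s$. The reciprocal of the $k$-th node of an inner neuron $j$ is $\xi_j+\mathrm ik\eta_j$, where $\xi_j=\ell_j/a_j$ and $\eta_j=2\pi/a_j$.

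Let $k\in(K/2,3K/4)$ be prime. Suppose that a $k$-th node of $Q_*$ is joined to the $k'$-th node of a neuron $j'$. If $k'=k$, comparing real and imaginary parts of the reciprocals gives $j'\in Q_*$. If $k'\ne k$, then

$$0<k'<2k,\qquad|k'/k-a_{j'}|\le M^{-8}.$$

The fraction $k'/k$ is reduced, and fractions for different primes differ by at least $K^{-2}$. So the second case occurs for at most one prime for each $j'$. For all but $n$ of these primes, the $k$-th nodes of $Q_*$ therefore form a union of groups.

By (13), each such group satisfies

$$m_Z\le2e^{PK}m_*\Bigl|\frac{\ell_*+2\pi\mathrm ik}{\ell_*+2\pi\mathrm iK}\Bigr|^s\le2m_*e^{PK-cK^2/P^{140}}\le e^{-K}m_* . \tag{14}$$

Since $\gamma_z/z=c_j/a_j$, Lemma 1(b) gives, for $0\le q\le2n$,

$$\Bigl|\sum_{j\in Q_*}\frac{c_j}{a_j}\bigl(\xi_j-\xi_*+\mathrm ik(\eta_j-\eta_*)\bigr)^q\Bigr|\le M^{O(n)}e^{-K}m_* .$$

The sum is a polynomial in $k$ of degree at most $q$. Lagrange interpolation at $2n+1$ of the primes bounds its coefficients by $M^{O(n)}e^{-K}m_*$. This bounds all moments of total degree at most $2n$ of the weights $c_j/a_j$ in the coordinates $(\xi,\eta)$. Applying Lemma 1(b) in these coordinates to $a(\theta-\theta_{Q_*})^\gamma$ gives $m_*\le M^{O(n)}e^{-K}m_*$, a contradiction.

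### B.4 The dominant cluster is not outer

Suppose that it is outer. Again take $a_*=1$ and a good $s$. Among the outer neurons with the sign of $\ell_*$, join those whose values $\ln a_j$ differ by at most $M^{-10}$. Let $J$ be the component containing $Q_*$. It is a union of clusters.

There are at least $K/P^2$ primes $k\in[K-2K/P,K-K/P]$. The argument of B.3, with $1/a_{j'}$ in place of $a_{j'}$, shows that for all but $n$ of them the $k$-th nodes of $J$ form a union of groups. Since $|\ell_*|-s/k\ge\Delta/(2K)$, these groups satisfy

$$m_Ze^{k|\ell_*|}\le2e^{PK}m_*\exp\bigl(-(K-k)(|\ell_*|-s/k)\bigr)\le e^{-K}m_* .$$

Hence the functions

$$h_i(t)=\sum_{j\in J}c_ja_j^{s+i}e^{-t(|\ell_j|-|\ell_*|)},\qquad0\le i\le2n^2,$$

have modulus at most $M^{O(n)}e^{-K}m_*$ at these primes.

The exponential sum $\sum_ih_i(t)^2-e^{-K}m_*^2$ is negative at all these primes and has at most $n^2$ zeros. It is therefore negative on a whole interval between two of them. That interval has length at least one, so (7) gives $m_*\le M^{O(n^2)}e^{-K/2}m_*$, a contradiction.

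### B.5 The dominant cluster is not middle

Suppose that it is middle. Normalize $a_*=|\ell_*|$ and $m_*=1$, so that $N=1$ on $W_2$. Let $W$ be the middle third of $W_2$, and let $W^+$ be its $M^{0.6}$-neighbourhood. A quantity is *negligible* if its modulus is at most $M^{O(n)}e^{-P}$. The letter $\delta$ denotes such a bound and may change from line to line.

Every point of $W^+$ lies between good integers at most $2K^2\sqrt M$ apart. Since $(\ln N_Z)''\ge-1/M$ for every group of nonzero size,

$$N_Z\le e^{K^5}\quad\text{on }W^+. \tag{15}$$

Middle clusters with $|\ln(a_Q/|\ell_Q|)|>P^2/M$ have negligible size on $W^+$, because their size is at most one on $W_2$. Discard them.

Let $\psi$ be the bump $\exp(-1/(1-x^2))$, transferred affinely from $(-1,1)$ to $W$ and extended by zero. It satisfies the standard bounds $\|\psi^{(m)}\|_\infty\le(Cm^2/|W|)^m$.

Fix a parity class of integers. All sums over $s$ and all sequence norms below refer to this class. For $\zeta\ne0$ and $\vartheta=\operatorname{dist}(\arg\zeta,\pi\mathbb Z)$, we have $|1-\zeta^2|\ge c\vartheta$. Summing by parts $\lfloor c\sqrt{|W|\vartheta}\rfloor$ times gives

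$$\Bigl|\sum_s\psi(s)\zeta^s\Bigr|\le CMe^{-c\sqrt{|W|\vartheta}}\max_{s\in W^+}|\zeta|^s. \tag{16}$$

Let $u(s)$, $g(s)$ and $v(s)$ be $\psi(s)$ times the contributions to $f_s$ of the inner, retained middle and outer neurons. These are real sequences, and $u+g+v$ is negligible by (10). Write $\hat u(\omega)=\sum_su(s)e^{\mathrm is\omega}$ for $|\omega|\le\pi/2$, and similarly for $g$ and $v$.

We show that $v$ is concentrated on few indices and $\hat u$ on few frequencies. Two applications of Lemma 2 then force all three sequences to be negligible.

**Concentration of $v$**– Each outer group, and each outer cluster remainder, has a size of the form $m|z|^s/s!$ that is at most $e^{K^5}$ on $W^+$. If $s\in W$ is farther than $M^{0.51}/2$ from $|z|$, moving $s$ towards $|z|$ by $M^{0.51}/4$ multiplies this size by at least $e^{cM^{0.02}}$. So $v$ is negligible outside the set $V$ of integers in $W$ within $M^{0.51}/2$ of some $ka_j$, with $j$ outer and $k\le K$. We have $|V|\le M^{0.52}$, and only slopes $a_j\ge\min W_1/K$ contribute to $V$.

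**Concentration of $\hat u$**– Inner pole terms with $|k|>2K$ are negligible, by the ratio estimate used in (14). Apply (16) and Lemma 1(b) to each inner group, using (15), and to each cluster's terms with $K\le|k|\le2K$. It follows that $\hat u$ is negligible except within $M^{-0.99}$, modulo $\pi$, of the numbers

$$\arctan(2\pi k/|\ell_j|),\qquad j\text{ inner},\quad|k|\le2K.$$

This exceptional set $\Omega$ has measure at most $M^{-0.98}$. Fourier inversion gives

$$\|u\|_\infty\le M^{-0.98}\|u\|_1+\delta. \tag{17}$$

**The exponential expansion**– For retained middle neurons, put $\lambda_j=|\ell_j|$ and $c_j'=c_j(\operatorname{sgn}\ell_j)^{s+1}$. The latter is constant on the parity class. With $c_j'$ held fixed, the exponential expansion in (9) defines $g$ for real $s$. We apply Lemma 2 with

$$I=W,\quad\mathcal K=\{\lambda_j\},\quad\mathcal K'=\{a_j:j\text{ outer},\ a_j\ge\min W_1/K\},\quad w=P\sqrt M,\quad w'=M^{0.51}.$$

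Its numerical hypotheses follow from $T\le\lambda_j\le(\min W_1-\Delta)/K$. For $b\in[\kappa_-/2,2\kappa_+]$, define

$$A(b,s)=\psi(s)\frac{s^se^{-s}}{s!}\sum_jc_j'\Bigl(\frac{a_j}{\lambda_j}\Bigr)^s(\rho_je^{1-\rho_j})^s,\qquad\rho_j=\lambda_j/b,$$

and set $A=0$ for other $b$. Then $S-g$ is negligible, since each omitted term has $k\lambda_j\le s/2$ or $k\lambda_j\ge2s$. Condition (i) holds because $(\rho e^{1-\rho})^s\le e^{-cP^2}$ when $|s\rho-s|>w$.

For (ii), the factor multiplying $\psi$ is holomorphic in $s$ and bounded by $e^{CP^2}$ within distance $M/2$ of $W$. Hence $|\partial_s^mA|\le e^{CP^2}(Cm^2/|W|)^m$. Taking $m=P^3$ and $\rho=MP^{-8}$ in (6) gives

$$|\partial_sA|\le2P^{14}M^{-1}\bigl(\sup\nolimits_W|A(b,\cdot)|+\delta\bigr),$$

which implies (ii).

We also need to pass from real $s$ to the parity class. The factor multiplying $\psi$ in $g$ is holomorphic and bounded by $M^{O(n)}$ within distance $\sqrt M$ of $W$. This uses $|\Gamma(x+\mathrm iy)|\ge c\,\Gamma(x)$ for $x\ge1$ and $|y|\le\sqrt x$. Taking $m=P$ and $\rho=\sqrt M/P^3$ in (6) gives $\sup_W|g'|\le M^{-0.4}\sup_W|g|+\delta$.

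Each point of $I'$ is within distance two of an index in $W\setminus V$ of the chosen parity, where $g+u$ is negligible. Lemma 2 therefore gives

$$\sup|A|+\sup_W|g|\le2M^{0.13}\|u\|_\infty+\delta. \tag{18}$$

Since $u+g+v$ is negligible and $|V|\le M^{0.52}$, we obtain

$$\|\hat v\|_\infty\le\|v\|_1\le3M^{0.65}\|u\|_\infty+\delta. \tag{19}$$

**The pole expansion**– Put $\omega_0=P^{-2}M^{-1/2}$. We apply Lemma 2 again, with

$$I=[\omega_0,PM^{-1/2}],\quad\mathcal K=\{2\pi/\lambda_j\},\quad\mathcal K'=\{2\pi/|\ell_j|:j\text{ inner}\},$$

and with $w=P^3/M$ and $w'=2M^{-0.99}$. Its numerical hypotheses follow from $(1+1/P)T\le\lambda_j\le2M/K$. On the permitted range of $b$, the amplitude is

$$\tilde A(b,y)=\sum_s\psi(s)e^{\mathrm is\arctan y}\sum_j\frac{c_j'}{\lambda_j}\Bigl(\frac{a_j}{\lambda_j}\Bigr)^s(1+\mathrm iy\rho_j)^{-s-1},\qquad\rho_j=\frac{2\pi}{\lambda_jb}.$$

Inequality (16) gives (i). It also shows that the associated sum $S(y)$ differs negligibly from $\hat g(\arctan y)$. Indeed, every omitted pole term has $|2\pi k/\lambda_j-y|\ge y/2$, and the factors $|1+2\pi\mathrm ik/\lambda_j|^{-s}$ sum over $k$ to $M^{O(1)}$.

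Likewise, $\hat g(\omega)$ is negligible for $\omega\ge\arctan(PM^{-1/2})$. Terms with $|2\pi k/\lambda_Q|\le PM^{-1/2}/2$ are handled by (16), and the others carry a factor at most $e^{-cP^2}$.

For (ii), fix $b$ and $y$. Clusters with $|y\rho_Q-y|>4w$ contribute negligibly throughout $I\cap[y/2,2y]$. The sum of the other clusters is holomorphic and bounded by $e^{CP^3}$ on the disc $|y'-y|\le y/2$, because

$$e^{\mathrm is\arctan y'}(1+\mathrm iy'\rho)^{-s}=\Bigl(\frac{1+\mathrm iy'}{1+\mathrm iy'\rho}\Bigr)^s(1+y'^2)^{-s/2}$$

and $|1+y'^2|\ge1$ there. Apply (6) with $m=P^4$ on a subinterval of $I$ of length $y/8$ containing the two points in question. This gives (ii).

For $y\in I'$ we have $\arctan y\notin\Omega$, so $\hat g+\hat v$ is negligible at that frequency. Lemma 2, conjugate symmetry and (19) now give

$$\sup_{|\omega|\ge\omega_0}|\hat u(\omega)|\le2M^{0.13}\|\hat v\|_\infty+\delta\le6M^{0.78}\|u\|_\infty+\delta. \tag{20}$$

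**The contradiction**– Let $\varphi$ be the convolution kernel on $2\mathbb Z$ whose multiplier equals one for $|\omega|\le\omega_0$, vanishes for $2\omega_0\le|\omega|\le\pi/2$, and is linear in between. Then $|\varphi(s)|\le C\omega_0(1+\omega_0|s|)^{-2}$. By (20) and the bound on the measure of $\Omega$,

$$\|u-\varphi*u\|_\infty\le6M^{-0.2}\|u\|_\infty+\delta.$$

Let $U$ be the indices in $W$ within $P\sqrt M$ of some $\lambda_j\mathbb Z$. By (i) for $A$, the sequence $g$ is negligible outside $U$. Hence $u$ is negligible outside $U\cup V$. Since $\lambda_j\ge1/\omega_0$,

$$\sup_{s'}\sum_{s\in U}|\varphi(s-s')|\le CnP\sqrt M\,\omega_0\le\tfrac12 .$$

Summing $|u|$ over $V$ and over $U$ gives

$$\|u\|_1\le M^{0.52}\|u\|_\infty+\tfrac12\|u\|_1+6M^{0.8}\|u\|_\infty+\delta.$$

With (17), this yields $\|u\|_\infty\le14M^{-0.18}\|u\|_\infty+\delta$. So $u$ is negligible, and by (18) so is $A$.

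This holds for both parities. Taking half the sum or half the difference of the two amplitudes isolates the set $J$ of retained middle neurons with the sign of $\ell_*$. Writing $\lambda_*=|\ell_*|=a_*$ and $\rho_*=\lambda_*/b$, we find that

$$\psi(s)\frac{s^se^{-s}}{s!}(\rho_*e^{1-\rho_*})^s\sum_{j\in J}c_j(a_j/a_*)^se^{-(s/b)(\lambda_j-\lambda_*)}$$

is negligible for real $s\in W$ and $b\in[\lambda_*/2,2\lambda_*]$.

Let $s_0$ be the midpoint of $W$. Take $s=s_0+i$ and $s/b=s_0/\lambda_*+k/M$ with $0\le i,k\le2n^2$. Then $\rho_*=1+O(n^2/M)$, so the factor before the sum is at least $cM^{-1/2}$. By (7), $1=m_*\le M^{O(n^2)}e^{-P}$. This contradiction proves the Proposition. ∎

### B.6 Returning to sigmoids

Let $\nu=\sum_jc_j\delta_{\theta_j}$ be the atomic measure of the sigmoid sum in Theorem 1. Put $R(\ln a,\ell)=(\ln(2a),2\ell)$ and $\mu=\nu-2R_*\nu$. Up to sign and an additive constant, $G$ is the $B$-sum with measure $\mu$. Apply the Proposition to $\mu$, with $2n$ in place of $n$, and let $s$ be the resulting integer. Enlarging $P_0$ absorbs this doubling.

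Fix a cluster $Q$ of $\nu$. A moment attaining $m_Q$ can be written as $\int h\,d\nu$, where $h$ is a centred monomial times a smooth cutoff. We can take $h$ supported within $M^{-8}$ of $\theta_Q$, with derivatives up to order $4n$ bounded by $M^{O(n)}$.

By the pigeonhole principle, some $1\le q\le n$ satisfies $|\ln(2^qa_j/a_Q)|>1/4$ for all $j$. Put $\tilde h=\sum_{i=0}^{q-1}2^ih\circ R^i$. Telescoping gives

$$\int\tilde h\,d\mu=\int(h-2^qh\circ R^q)\,d\nu=\int h\,d\nu .$$

The derivatives of $\tilde h$ up to order $4n$ are at most $M^{O(n^2)}$. Every cluster $Q'$ of $\mu$ that meets its support has $a_{Q'}\ge2^{-n}a_Q$ and $|\ell_{Q'}|\le|\ell_Q|+1$. Lemma 1(a) and the Proposition give

$$m_Qa_Q^se^{-M|\ell_Q|}\le M^{O(n^2)}\,2^{2nM}e^MM^{3M}|G^{(s)}(0)|\le e^{M^2}|G^{(s)}(0)|.\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 2

### C.1 Truncation along a line

Define

$$\Phi_L^-(t)=\sum_{k=1}^L\frac{(-1)^{k-1}e^{kt}}{k^2},\qquad\Phi_L^+(t)=\frac{t^2}2+\frac{\pi^2}6-\Phi_L^-(-t).$$

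By (3), $\Phi-\Phi_L^\pm$ extends holomorphically to the half-plane $\pm\operatorname{Re}t>0$. Its modulus there is at most $e^{-L|\operatorname{Re}t|}$.

Let $F(t)=\sum_{j\le n}c_j\Phi(a_jt+\ell_j)$, with slopes of any sign, and let $\tau\in[1/2,1]$. Let $T_j$ denote Taylor truncation of degree $M^5$ at the point $\ell_j-a_j$. With $\pm$ the sign of $\ell_j$ (taken as $+$ at zero), set

$$\tilde\Phi_j=\begin{cases}\Phi^\pm_{M^5},&|a_j|>\tau,\\ \Phi_M^\pm+T_j(\Phi-\Phi_M^\pm),&|a_j|\le\tau<|\ell_j|,\\ T_j\Phi,&|a_j|,|\ell_j|\le\tau,\end{cases} \tag{21}$$

and put $\tilde F(t)=\sum_jc_j\tilde\Phi_j(a_jt+\ell_j)$.

**Lemma 3** Suppose that $|\ell_j|\ge|a_j|/M$ for all $j$, and put $J=\int_{|t|\le1/(2M)}|F(t)|\,dt$. Then $|F'(0)|\le2M^{18}J$. If $\tau$ is at distance at least $1/M$ from all $|a_j|$ and $|\ell_j|$, then also $|F(0)-\tilde F(0)|\le e^{-M}J$.

*Proof.* Such a $\tau$ exists, so fix one. Put $H=\max_{0\le s\le2M+2}|F^{(s)}(0)|$. We first show that $F-\tilde F$ extends holomorphically to the disc $|t|\le1/(2M)$, and that there

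$$|F-\tilde F|\le e^{-M^2}H. \tag{22}$$

Neurons with zero slope have no error. By (3), replacing $(c_j,a_j,\ell_j)$ by $(-c_j,-a_j,-\ell_j)$ changes neither $F-\tilde F$ nor the derivatives of $F$ of order at least three. Only these derivatives are used for (22), so we may assume $a_j>0$. Theorem 1, applied to $F''$ with weights $c_ja_j^2$, gives

$$m_Q\le e^{M^2}H\min(1,a_Q)^{-2M}e^{M|\ell_Q|}.$$

All neurons of a cluster use the same case of (21), with the same sign where a sign is needed. We bound $a^{-2}(\Phi-\tilde\Phi)(at+\ell)$ on the polydisc of radius $M^{-6}$ about $\theta_Q$.

- In the first case, $|\ell_Q|\ge1/(2M)$ and $\pm\operatorname{Re}(at+\ell)\ge|\ell_Q|/3$. The bound is $5e^{-M^5|\ell_Q|/3}$.
- In the other cases, the function being expanded is at most $e^{O(M)-M|\ell_Q|}$ on the disc of radius $2.2$ about $\ell-a$. It is evaluated at distance at most $1.1a_Q$ from that centre. The bound is $e^{O(M)-M|\ell_Q|}a_Q^{-2}(a_Q/2)^{M^5}$.

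Both bounds are at most $e^{-M^3}\min(1,a_Q)^{2M}e^{-M|\ell_Q|}$. Lemma 1(b) now gives (22).

Borwein & Erdélyi (1996) proved that a real exponential sum $p$ with at most $L$ terms satisfies

$$|p'(y)|\le\frac{2L}{\rho}\max_{|t-y|\le\rho}|p(t)|. \tag{23}$$

We need an integral version. Let $t_0$ maximize $(\rho-|t|)|p(t)|$ on $[-\rho,\rho]$, and put $\rho_0=\rho-|t_0|$. Then $|p|\le2|p(t_0)|$ within $\rho_0/2$ of $t_0$. By (23), $|p|\ge|p(t_0)|/2$ within $\rho_0/(32L)$ of $t_0$. Hence

$$\max_{|t|\le\rho/2}|p(t)|\le\frac{64L}{\rho}\int_{-\rho}^{\rho}|p|.$$

The function $\tilde F$ is a limit, together with its derivatives, of real exponential sums with at most $M^6$ terms. Taking $\rho=1/(2M)$ and iterating (23) gives

$$|\tilde F^{(s)}(0)|\le M^{9(s+1)}\int_{|t|\le1/(2M)}|\tilde F|\qquad(0\le s\le2M+2).$$

Put $\Theta=\max_{0\le s\le2M+2}M^{-9(s+1)}|F^{(s)}(0)|$. The right side of (22) is at most $e^{-M^2/2}\Theta$. Cauchy's estimates and the last display give $\Theta\le J+2e^{-M^2/2}\Theta$. So $\Theta\le2J$, and both assertions follow. ∎

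### C.2 Reduction to a grid

By Section 3, it suffices to bound an $\varepsilon$-separated family of networks

$$F(x)=\sum_{j\le n}c_j\Phi(w_j\cdot x+b_j),\qquad\|F\|_1\le2,$$

and then replace $n$ by $4n$. Take $P=\lceil P_0(2nd/\varepsilon)^{100}\rceil$ and $h=M^{-20}$.

Fix such an $F$. Call $x$ *regular* if

$$x\in[2/M,1-2/M]^d\quad\text{and}\quad|w_j\cdot x+b_j|\ge2\|w_j\|_1/M\quad\text{for every }j.$$

The other points of the cube have total measure at most $8nd/M$.

Let $X$ be uniform in the cube, $z$ uniform in $[0,h)^d$, and $\tau$ uniform in $[1/2,1]$, all independent. Put $X'=h\lfloor X/h\rfloor+z$. Move from $X$ to $X'$ one coordinate at a time. Every intermediate point is uniform in the cube.

If a step in direction $e_k$ starts at a regular point $Y$, Lemma 3 applies at every point of that step. So the step changes $F$ by at most

$$2hM^{18}\int_{|t|\le1/M}|F(Y+te_k)|\,dt.$$

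The expectation of this bound over regular $Y$ is at most $8M^{-3}$.

For any $x$, apply (21) to the function $t\mapsto F((1+t)x)$, and denote the truncated value at $t=0$ by $F_\tau(x)$. Here

$$a_j=w_j\cdot x,\qquad\ell_j=w_j\cdot x+b_j,\qquad\ell_j-a_j=b_j .$$

In particular, the Taylor centres do not depend on $x$. At a regular $X'$, Lemma 3 applies unless $\tau$ violates its condition, which has probability at most $8n/M$. The integral $J$ has expectation $O(1/M)$ over regular $X'$, because the dilations stay in the cube and have Jacobian at least $1/2$. Altogether,

$$\mathbb E\min\bigl(1,|F(X)-F_\tau(X')|\bigr)\le Cnd^2/M.$$

Fix $z$ and $\tau$, depending on $F$, for which this bound holds. Clip $F_\tau(h\lfloor x/h\rfloor+z)$ to $[-M,M]$ and round it down to a multiple of $1/M$. Call the result $\bar F(x)$. The set where $|F|>M$ has measure at most $2/M$, so

$$\|F-\bar F\|_0\le\varepsilon/4. \tag{24}$$

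### C.3 Counting

Regard $\tau$ and the following quantities, for each $j$, as independent real variables:

$$c_j,\quad w_j,\quad b_j,\quad w_j\cdot z,\quad e^{b_j},\quad e^{w_j\cdot z},\quad e^{hw_{j1}},\dots,e^{hw_{jd}},\quad\Phi(b_j),\quad\Phi'(b_j).$$

There are $q\le10nd$ variables. Fix a grid cell, with index $k\in\{0,\dots,M^{20}-1\}^d$. The cases in (21) at $hk+z$ are determined by the signs of $5n$ linear forms in these variables.

In each case, $F_\tau(hk+z)$ is a rational function of degree at most $M^{26}$, whose denominator is positive at all actual parameter values. Indeed, the exponentials in (21) are Laurent monomials in the variables. Each derivative $\Phi^{(i)}(b_j)$ with $i\ge2$ is a polynomial of degree less than $i$ in $e^{b_j}/(1+e^{b_j})$. The two remaining Taylor coefficients are themselves variables.

Any $m$ polynomials of degree at most $D\ge1$ in $q$ real variables have at most $(CDm)^q$ sign patterns, zeros included (Warren, 1968; Pollack & Roy, 1993). Fix $M^2$ grid cells. Apply this bound first to the linear forms, and then to the comparisons of the rational functions with the $2M^2+1$ rounding levels. It follows that the functions $\bar F$ have at most $M^{Cq}$ different restrictions to these cells.

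Now take $L\le e^M$ members of the separated family. By (24), any two of the corresponding functions $\bar F$ differ on a set of measure at least $\varepsilon/2$. Choose $M^2$ cells independently and uniformly. The probability that some pair agrees on all of them is at most

$$L^2e^{-\varepsilon M^2/2}<1.$$

Some choice of cells therefore distinguishes all pairs, and $L\le M^{Cq}$. Since $M^{Cq}<\lfloor e^M\rfloor$, the whole family has at most $M^{Cq}\le(2nd/\varepsilon)^{C'nd}$ members. This proves Theorem 2. ∎
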